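# Two pooled determinantal samples cannot be unmixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform guarantees for random coresets are classically proved by drawing a second sample, pooling it with the first, and arguing that the pool does not reveal which point came from which sample. For independent sampling this follows from swapping points. Determinantal point processes (DPPs) are not invariant under swaps, so we ask whether their pool gives the split away.

It does not. For every Hermitian kernel, a bounded test function chosen after seeing the pool separates two samples of mean size $m$ by $\varepsilon m$ with probability at most $2e^{-c(\varepsilon)m}$, where $c(\varepsilon)>0$ depends on $\varepsilon$ alone. In particular, no algorithm attributes the points to their samples with an accuracy bounded away from one half.

If the eigenvalues of the kernel stay away from $1$, we obtain Hoeffding's order $c(\varepsilon)\asymp\varepsilon^2$. We also show that this order fails for projective DPPs, already for an orthogonal polynomial ensemble.

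# Chapter 1. Introduction to pooled samples

## 1.1 Motivations

The argument of Haussler 1992 for uniform concentration has three steps. One compares a sample $\mathcal S_1$ with an independent copy $\mathcal S_2$. One replaces the queries by a finite cover adapted to the pool $\mathcal U:=\mathcal S_1\uplus\mathcal S_2$, viewed as a multiset. Finally, one takes a union bound conditionally on $\mathcal U$.

The report of Simon-Onfroy on DPP coresets (section 4.5) stops at the third step, which it leaves as a conjecture. The cover is random, and exchanging points between two DPP samples changes their law.

Behind this obstacle lies a question about DPPs themselves. Two similar points of the pool probably come from different samples, so the pool carries local information on the split. *Can this information be assembled into a global guess that beats chance?*

## 1.2 The unmixing problem

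Let $\mathcal X$ be a finite set. For $h:\mathcal X\to[-1,1]$, define the discrepancy
$$D(h):=\sum_{x\in\mathcal S_1}h(x)-\sum_{x\in\mathcal S_2}h(x).$$

**Definition 1** (Rule). A rule of size $M$ is any map that assigns to each pool $\mathcal U$ a set $\mathcal H_{\mathcal U}$ of at most $M$ functions $\mathcal X\to[-1,1]$. When $M=1$ we write $h_{\mathcal U}$ for that function.

The covers above are rules. So is any procedure that guesses the origin of each point seen once in the pool. If the guesses are coded by $\pm1$, then $D(h_{\mathcal U})$ is the number of right guesses minus the number of wrong ones.

**Example 1** (independent sampling). If each sample consists of $m$ independent draws, the $i$-th points can be swapped independently. Hoeffding's inequality gives
$$\mathbb P\big[\exists h\in\mathcal H_{\mathcal U},\ |D(h)|>\varepsilon m\big]\le 2Me^{-\varepsilon^2m/8}.\tag{1.1}$$

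**Example 2** (random polynomials). Let $m$ be even. Let each sample be the graph, over $m$ fixed points of a finite field, of a uniform polynomial of degree less than $m/2$. Any $m/2$ of its values are independent.

Yet a graph contained in the pool shares at least $m/2$ points with one of the two samples, and so equals it. The pool therefore determines $\{\mathcal S_1,\mathcal S_2\}$, and a rule of size one achieves $|D|>m$ whenever $\mathcal S_1\ne\mathcal S_2$.

Concentration for fixed functions thus does not answer the question.

## 1.3 State-of-the-art results

Breuer and Duits 2013 and Bardenet, Ghosh, Simon-Onfroy, and Tran 2024 prove concentration for a fixed linear statistic of a DPP. The coreset guarantees of the latter paper use nets fixed before sampling. Those of Tran et al. 2026 and Chakraborty et al. 2026 continue this line.

Pemantle and Peres 2011 treat Lipschitz functions of the sample. This does not cover $D(h_{\mathcal U})$, since moving one point may change $h_{\mathcal U}$ everywhere. Qiu 2017 recovers the laws of the components of a superposition, which is a different problem from recovering their realisations.

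The closest work is in physics. The two samples are the spin-up and spin-down particles of a free Fermi gas, and observing the pool is a measurement of charge. Lu, Zhang, Vijay, and Hsieh 2023 show that this measurement, followed by a suitable rule, produces algebraically decaying spin correlations in one dimension and in Chern insulators. We borrow their one-dimensional rule, which goes back to Kruis et al. 2004. We also borrow the standard fact that such a gas is invariant under spin rotations.

To our knowledge, no bound $D(h_{\mathcal U})=o(m)$ valid for all kernels and rules was known.

# Chapter 2. Determinantal point processes and their pools

## 2.1 Definition and standard facts

For a Hermitian matrix $0\preceq K\preceq I$ indexed by $\mathcal X$, we write $\mathcal S\sim\mathcal{DPP}(K)$ if $\mathbb P[A\subseteq\mathcal S]=\det K_A$ for all $A$. Set $\pi_x:=K_{xx}$. The DPP is projective if $K$ is a projection. An *ordered sample* is a sample listed in uniformly random order.

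We use three known facts. The first two are in Hough et al. 2006, and the third follows from Theorem 3.1 of Pemantle and Peres 2011.

- **(D1)** Let $K$ project onto the span of orthonormal vectors $w_1,\dots,w_N$. The ordered sample has law $|\det[w_j(x_i)]|^2/N!$. Its first point is $z$ with probability $\pi_z/N$. The others then form an ordered sample of the projection $K^z:=K-K_{\cdot z}K_{z\cdot}/\pi_z$.
- **(D2)** Take any orthonormal eigenbasis of $K$, and keep each vector independently with probability equal to its eigenvalue. Sampling the projective DPP of the span of the kept vectors gives $\mathcal{DPP}(K)$.
- **(D3)** Let $K$ be a projection of rank $N$. If adding a point changes $f$ by at most $\ell$, then $\mathbb P[f(\mathcal S)-\mathbb Ef(\mathcal S)\ge a]\le e^{-a^2/(8N\ell^2)}$ for $a>0$.

For a projection $K$ of rank $N$, put $k_{xy}:=K_{xy}/\sqrt{\pi_x\pi_y}$ and $\rho_{xy}:=|k_{xy}|^2\le1$. Points with $\pi_x=0$ are omitted. From $K^2=K$ and the definition of $K^z$,
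$$\sum_z\pi_zk_{xz}k_{zy}=k_{xy},\qquad \sum_z\pi_z\rho_{xz}=1,\qquad K^z_{xx}=\pi_x(1-\rho_{xz}).\tag{2.1}$$

**Definition 2** (Locality). The locality of a projection $K$ is $\Phi(K):=\sum_{x,y}\pi_x\pi_y\rho_{xy}^2$.

For $N\ge1$, eq. (2.1) and Cauchy–Schwarz give $1\le\Phi(K)\le N$. Drawing one point in each of $N$ strata has locality $N$. Small locality means that the repulsion of a point is spread thinly over many others.

## 2.2 Hidden colours

List the pool in uniformly random order as $\mathbf x=(x_1,\dots,x_N)$. Let the *label* $s_i$ be $+1$ if $x_i$ comes from $\mathcal S_1$, and $-1$ otherwise. Then $D(h)=\sum_ih(x_i)s_i$.

**Definition 3** (Pair). A pair $(P,Q)$ consists of two orthogonal projections on $\mathbb C^{\mathcal X}$. We write $p,q$ for their diagonals and $N:=\operatorname{Tr}P+\operatorname{Tr}Q$. The *rotated kernel* of the pair, on $\mathcal X\times\{\pm1\}$, is
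$$R_{(x,s),(y,s')}:=\tfrac12\,(P_{xy}+ss'Q_{xy}).$$

View $P\oplus Q$ as a projection on $\mathbb C^{\mathcal X\times\{0,1\}}$, and call the second coordinate the *colour*. Then $R$ is the image of $P\oplus Q$ under the unitary map $w\mapsto (w(x,0)+s\,w(x,1))/\sqrt2$. In particular, $R$ is a projection of rank $N$.

**Lemma 1** (Rotation). *Let $\mathcal S_1,\mathcal S_2\sim\mathcal{DPP}(K)$ be independent. Then $(\mathbf x,\mathbf s)$ is distributed as the ordered sample of the rotated kernel of a random pair, whose rank $N$ is a sum of independent Bernoulli variables with $\mathbb EN=2\operatorname{Tr}K$.*

*Proof.* The labelled pool is the DPP with kernel $K_{xy}\mathbb 1\{s=s'\}$. If $(\psi_j)$ is an orthonormal eigenbasis of $K$, this kernel has the orthonormal eigenbasis formed by the functions $\psi_j(x)/\sqrt2$ and $s\psi_j(x)/\sqrt2$. Apply (D2). Let $P$ and $Q$ project onto the $\psi_j$ kept in the first and second family respectively. □

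Fix a pair and an orthonormal basis $w_1,\dots,w_N$ of the range of $P\oplus Q$. Define its *amplitude*, up to a global phase, by
$$\Psi_{\mathbf x}(\mathbf c):=\frac{\det[w_j(x_i,c_i)]}{\sqrt{N!}},\qquad \mathbf c\in\{0,1\}^N.$$
By (D1), $|\Psi|^2$ is the law of two independent samples $\mathcal A\sim\mathcal{DPP}(P)$ and $\mathcal B\sim\mathcal{DPP}(Q)$, coloured and shuffled.

Regard $\Psi_{\mathbf x}$ as a vector of $(\mathbb C^2)^{\otimes N}$, and put $e_s:=(1,s)/\sqrt2$. By multilinearity of the determinant, the ordered sample of $R$ has law
$$\mathbb P[\mathbf x,\mathbf s]=|\langle e_{s_1}\otimes\dots\otimes e_{s_N},\Psi_{\mathbf x}\rangle|^2.\tag{2.2}$$

Labels and colours are thus read from the same vector in two different bases. We will control the labels by revealing colours, an operation that preserves the class of pairs.

**Lemma 2** (Revealing colours). *Consider one of the following events, assumed to have positive probability under $|\Psi|^2$.*

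1. *One coordinate $(x_i,c_i)$ equals $(z,0)$, or equals $(z,1)$.*
2. *For a given $z$, the set $\{i:x_i=z\}$ and the colours on it are prescribed.*

*On this event, as a function of the remaining coordinates, $\Psi$ is a constant times the amplitude of a pair $(P',Q')$. The squared modulus of the constant is the probability of the event.*

*In case 1, the pair is $(P^z,Q)$ or $(P,Q^z)$ respectively. In case 2, it lives on $\mathcal X\setminus\{z\}$, and describes $\mathcal A\setminus\{z\}$ and $\mathcal B\setminus\{z\}$ given $\mathbb 1\{z\in\mathcal A\}$ and $\mathbb 1\{z\in\mathcal B\}$.*

*Proof.* Choose orthonormal bases of the ranges of $P$ and $Q$, each with at most one vector not vanishing at $z$. Each prescribed row of the determinant then has a single nonzero entry. Expanding along that row proves case 1.

In case 2, expand along all prescribed rows and restrict the remaining vectors to $\mathcal X\setminus\{z\}$. They are linearly independent, because the event has positive probability. Orthonormalising them within each colour multiplies the determinant by a constant. Since amplitudes have norm one, the constant and the conditional law are as stated. □

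# Chapter 3. Concentration after pooling

In this chapter, $\mathcal S_1,\mathcal S_2\sim\mathcal{DPP}(K)$ are independent and $m:=\operatorname{Tr}K$.

## 3.1 A bound for all kernels

**Theorem 1** (Union bound after pooling). *There is a universal constant $C$ such that the following holds with $c(\varepsilon):=\exp(-C\varepsilon^{-231})$. For every Hermitian kernel $K$, every rule of size $M$ and every $\varepsilon\in\,]0,1]$,*
$$\mathbb P\big[\exists h\in\mathcal H_{\mathcal U},\ |D(h)|>\varepsilon m\big]\le2Me^{-c(\varepsilon)m}.$$
*Moreover, for all $\delta\in\,]0,1[$,*
$$m\ge\frac1{c(\varepsilon)}\log\frac{2M}\delta\implies\max_{h\in\mathcal H_{\mathcal U}}|D(h)|\le\varepsilon m\ \text{ w.p. at least }1-\delta.$$

The proof is delayed to chapter 4. Nothing depends on the ground set, and the rule may know $K$, take unlimited time, and submit exponentially many guesses.

For instance, superpose two independent uniform spanning trees of any connected graph on $n$ vertices. With high probability, any procedure that assigns the edges to the two trees gets as many right as wrong, up to $o(n)$.

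## 3.2 Hoeffding bound under a spectral gap

**Theorem 2** (Hoeffding bound after pooling). *Assume $K\preceq(1-\gamma)I$ with $\gamma>0$. For every rule of size $M$ and every $\varepsilon\in\,]0,1]$,*
$$\mathbb P\big[\exists h\in\mathcal H_{\mathcal U},\ |D(h)|>\varepsilon m\big]\le2Me^{-\gamma\varepsilon^2m/6}.$$

Deleting each point independently with probability $\gamma$ multiplies the kernel by $1-\gamma$. So any fixed amount of thinning restores eq. (1.1), up to the constant in the exponent.

*Proof.* For $T\subseteq\{1,\dots,N\}$, let $\mathbf s^T$ be $\mathbf s$ with its signs reversed on $T$. For every matrix $L$,
$$\sum_{\mathbf s}\Big(\prod_{i\in T}s_i\Big)\det\big[L_{x_ix_j}\mathbb 1\{s_i=s_j\}\big]=\sum_{\mathbf s}\det\big[L_{x_ix_j}\mathbb 1\{s_i=s^T_j\}\big].\tag{3.1}$$
Indeed, expand both determinants over permutations. On each side, summing over $\mathbf s$ gives a factor $2$ for each cycle that meets $T$ an even number of times, and a factor $0$ for any other cycle.

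Let $A,B$ be the points with index outside $T$ and labels $+,-$. Let $T_+,T_-$ be the points with index in $T$ and labels $+,-$. The determinant on the right vanishes unless $|T_+|=|T_-|$. It then equals
$$\pm\det L_{A\cup T_+,\,A\cup T_-}\ \det L_{B\cup T_-,\,B\cup T_+},$$
where a minor with a repeated row or column is zero.

Now take $L:=K(I-K)^{-1}$, whose norm is at most $\lambda:=1/\gamma-1$. The probability of $(\mathbf x,\mathbf s)$ is the determinant on the left of eq. (3.1), divided by $N!\det(I+L)^2$.

Fix a rule of size one and $\theta\in[0,1]$. Put $a:=\cosh\theta$ and $r:=\sinh\theta$. With $h_i:=h_{\mathcal U}(x_i)$, expand
$$e^{\theta D}=\prod_i(\cosh\theta h_i+s_i\sinh\theta h_i),$$
apply eq. (3.1), and take absolute values. Each quadruple $(A,B,T_+,T_-)$ comes from $N!$ triples $(\mathbf x,\mathbf s,T)$, so
$$\det(I+L)^2\,\mathbb Ee^{\theta D}\le\sum_jr^{2j}\sum_{|T_+|=|T_-|=j}\Big(\sum_Aa^{|A|}\,|\det L_{A\cup T_+,A\cup T_-}|\Big)^2.$$

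Since $L\succeq0$, only sets with $\det L_A>0$ contribute. For these, the Schur complement $L^A$ of $L_A$ satisfies $0\preceq L^A\preceq\lambda I$ and
$$|\det L_{A\cup T_+,A\cup T_-}|=\det L_A\,|\det L^A_{T_+,T_-}|.$$
The $j$-th exterior power of $L^A$ is positive with norm at most $\lambda^j$, whence
$$\sum_{|T_+|=|T_-|=j}|\det L^A_{T_+,T_-}|^2\le\lambda^j\sum_{|T_+|=j}\det L^A_{T_+}.$$
Cauchy–Schwarz over $A$, with weights $a^{|A|}\det L_A$, now gives
$$\begin{aligned}\det(I+L)^2\,\mathbb Ee^{\theta D}&\le\det(I+aL)\sum_{A\cap T_+=\emptyset}a^{|A|}(\lambda r^2)^{|T_+|}\det L_{A\cup T_+}\\&=\det(I+aL)\det\big(I+(a+\lambda r^2)L\big).\end{aligned}$$

For $u\ge1$ we have $\det(I+uL)/\det(I+L)=\det(I+(u-1)K)\le e^{(u-1)m}$. Also $2(a-1)\le r^2\le\frac32\theta^2$. Hence $\mathbb Ee^{\theta D}\le\exp(3\theta^2m/(2\gamma))$. Conclude by Markov's inequality with $\theta=\gamma\varepsilon/3$, and a union bound over the $M$ functions and their opposites. □

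## 3.3 Discussing the projective case

Eq. (1.1) has Hoeffding's order, and it holds conditionally on every pool. Both features are lost for projective DPPs.

**Theorem 3** (Two limitations). *There is a universal $c>0$ such that the following hold for all large $m$.*

1. *Some projective kernel of rank $m$ and some rule of size one satisfy $\mathbb ED(h_{\mathcal U})^2\ge cm\log m$.*
2. *Some projective kernel of rank $m$, some pool $U$ of positive probability and some $h$ satisfy $\mathbb E[D(h)^2\mid\mathcal U=U]\ge\frac45m^2$.*

By the first part, no bound $C'e^{-c'\varepsilon^2m}$ holds for all projective DPPs. By the second, theorem 1 cannot be proved pool by pool.

*Proof of 1.* Let $\mathcal X$ be the set of $n$-th roots of unity, and $K_{xy}=\frac1n\sum_{j=0}^{m-1}(x\bar y)^j$. This is an orthogonal polynomial ensemble. Order the pool by argument in $[0,2\pi[$ and let $h_{\mathcal U}$ alternate between $+1$ and $-1$. If a point is repeated, set $h_{\mathcal U}=0$.

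As $n\to\infty$, $\mathbb ED^2$ converges, as a Riemann sum, to its analogue for the kernel $K(x,y)=\sum_{j=0}^{m-1}(x\bar y)^j$ and the uniform probability on the circle. It suffices to bound that limit.

Apply eq. (3.1) with $L=K$ and $T=\{i,j\}$. The nonzero terms on the right have $s_i\neq s_j$ and $|A|=|B|=m-1$. Write $T_+=\{x\}$ and $T_-=\{y\}$, and let $\Delta$ be the Vandermonde determinant. After transposing columns $i$ and $j$, such a term equals
$$-|\Delta(A)|^2|\Delta(B)|^2\prod_{u\in A}(x-u)\overline{(y-u)}\prod_{u\in B}(y-u)\overline{(x-u)}.$$
If $x,y,u$ have arguments $\theta,\theta',\omega$, then
$$(x-u)\overline{(y-u)}=4e^{\mathrm i(\theta-\theta')/2}\sin\tfrac{\theta-\omega}2\,\sin\tfrac{\theta'-\omega}2.$$
The phases from $A$ and $B$ cancel. So the term has sign $(-1)^{1+\nu}$, where $\nu$ counts the points between $x$ and $y$. This sign is exactly $h_{\mathcal U}(x)h_{\mathcal U}(y)$. Summing over $i\ne j$ and integrating,
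$$\mathbb ED^2=2m+2\iint G(x,y)^2\,dx\,dy,\qquad G(x,y):=\frac1{(m-1)!}\int|\Delta(A)|^2\prod_{u\in A}|x-u||y-u|\,dA.$$

Here $G$ is the Toeplitz determinant of size $m-1$ with symbol $|x-\cdot|\,|y-\cdot|$. By Claeys and Krasovsky 2015, in the form of Theorem 1.1 of Fahs 2019,
$$G(x,y)\asymp m^{1/2}\,(|x-y|+1/m)^{-1/2}$$
uniformly in $x\ne y$. The double integral is therefore of order $m\log m$. □

*Proof of 2.* For an $m\times m$ unitary matrix $\Omega$, let
$$K=\frac12\begin{pmatrix}I&\Omega\\ \Omega^*&I\end{pmatrix}\ \text{ on }\mathcal X=\mathcal X_0\sqcup\mathcal X_1,\qquad h=\mathbb 1_{\mathcal X_0}-\mathbb 1_{\mathcal X_1}.$$
Take $E\subseteq\mathcal X_0$ and $F\subseteq\mathcal X_1$ of size $j$. The sample $(\mathcal X_0\setminus E)\cup F$ has probability $2^{-m}|\det\Omega_{E,F}|^2$. Its complement has the same probability, by Jacobi's identity on complementary minors. So, given $\mathcal U=\mathcal X$, we have $D(h)=2(m-2j)$ with probability proportional to
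$$\omega_j:=\sum_{|E|=|F|=j}|\det\Omega_{E,F}|^4.$$

Let $\Omega$ be Haar distributed. A squared $j\times j$ minor is a matrix coefficient, between unit vectors, of the irreducible representation with highest weight $(2^j)$. This representation has dimension $\binom mj\binom{m+1}j/(j+1)$. Schur orthogonality gives $\mathbb E\omega_j=(j+1)(m-j+1)/(m+1)$.

Under these averaged weights, $j$ has mean $m/2$ and variance $m(m+4)/20$, so $D^2$ has mean $\frac45m(m+4)$. Some $\Omega$ achieves at least this value. □

# Chapter 4. Proof of theorem 1

## 4.1 Some intuition

For a pair $(P,Q)$ and $t\in[0,1]$, define
$$W_t(P,Q):=\max_h\,\mathbb E\prod_{i=1}^N\big(1+t\,h_i(\mathbf x)s_i\big),$$
where $(\mathbf x,\mathbf s)$ has law (2.2) and $h$ ranges over all maps $\mathcal X^N\to[-1,1]^N$. The matrix $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ satisfies $\sigma e_s=se_s$. Therefore
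$$W_t(P,Q)=\sum_{\mathbf x}\max_{h\in[-1,1]^N}\Big\langle\Psi_{\mathbf x},\bigotimes_i(I+th_i\sigma)\,\Psi_{\mathbf x}\Big\rangle.\tag{4.1}$$

Since $\sigma$ exchanges the colours, a label can only be predicted at a site where both colours are plausible. We measure this by the *overlap*
$$V(P,Q):=\sum_xv(p_x,q_x)\le\frac N4,\qquad v(p,q):=\frac{pq}{p+q},\quad v(0,0):=0.$$

The proof is an induction with three cases.

- A site where $p_x$ and $q_x$ are very unequal can be removed at little cost.
- If the localities are small, the labelled sample is close to an i.i.d. sample with fair labels.
- Otherwise, revealing one coloured point lowers the overlap by a definite amount more than its proportional share.

Fix $\varepsilon\in\,]0,\frac1{10}]$ and set
$$\varphi:=(\varepsilon^2/8)^{113},\qquad\kappa:=\frac{\varepsilon^4\varphi}{16},\qquad t_0:=\frac{\varepsilon\kappa}{32},\qquad b(t):=\frac2\varepsilon\Big(\frac t{t_0}\Big)^{2\kappa}.$$
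Define $t_1<t_0$ by $b(t_1)=\varepsilon$.

**Proposition 1.** *For every pair and every $t\in[t_1,t_0]$,*
$$W_t(P,Q)\le F_t(P,Q):=\exp\Big(t\big(3\varepsilon N+b(t)V(P,Q)\big)\Big).$$

## 4.2 Kernels of small locality

Comparisons of DPPs with product measures appear, in another form, in Mészáros and Peled 2026. We prove the one we need directly.

**Lemma 3** (Slow growth of locality). *Let $K$ be a projection of rank $N\ge1$, and let $z$ have law $\pi/N$. Then $\mathbb E\Phi(K^z)\le(1+111/N)\Phi(K)$.*

*Proof.* Write $\Phi=\Phi(K)$ and $\langle f\rangle:=\sum_{x,y,z}\pi_x\pi_y\pi_zf$. By eq. (2.1), $\langle\rho_{xy}^2\rangle=N\Phi$ and $\langle\rho_{xy}^2\rho_{xz}\rangle=\Phi$, and likewise after permuting $x,y,z$. The AM–GM inequality and $\rho\le1$ then give
$$\langle\rho_{xy}\rho_{xz}\rho_{yz}\rangle\le\Phi,\qquad\langle\rho_{xz}^2\rho_{yz}^2\rangle\le\Phi.$$

Put $a:=k_{xy}$ and $d:=k_{xz}k_{zy}$. Then $N\,\mathbb E\Phi(K^z)=\langle T\rangle$, where
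$$T:=\frac{|a-d|^4}{(1-\rho_{xz})(1-\rho_{yz})},$$
with $T:=0$ if the denominator vanishes. Positivity of $K^z$ gives $T\le|a-d|^2$.

Expanding the fourth power,
$$|a-d|^4\le|a|^4-4|a|^2\operatorname{Re}(\bar ad)+8|a|^2|d|^2+3|d|^4.$$
Since $\sum_z\pi_zd=a$, we get $\langle|a-d|^4\rangle\le N\Phi+7\Phi$. It remains to bound $T-|a-d|^4$.

- If $\rho_{xz},\rho_{yz}\le\frac12$, it is at most $3(\rho_{xz}+\rho_{yz})|a-d|^4\le24(\rho_{xz}+\rho_{yz})\rho_{xy}^2+24\rho_{xz}^2\rho_{yz}^2$. This contributes at most $72\Phi$.
- If $\rho_{xz}>\frac12$, then $T\le2\rho_{xy}+2\rho_{yz}\le8\rho_{xz}^2(\rho_{xy}+\rho_{yz})$. This contributes at most $16\Phi$, and so does the case $\rho_{yz}>\frac12$.

The total is $N\Phi+111\Phi$. □

**Lemma 4** (Likelihood ratio). *Let $K$ be a projection of rank $N\ge1$ with $\Phi(K)\le\varphi N$. Let $\Lambda:=\frac{N^N}{N!}\det k_{\mathcal S}$ be the density of its ordered sample with respect to $N$ i.i.d. draws from $\pi/N$. Then, under $\mathcal{DPP}(K)$,*
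$$\mathbb P[\log\Lambda>\varepsilon^2N]\le e^{-\varepsilon^6N/128}.$$

*Proof.* We first bound the mean. Draw the points one at a time as in (D1). Let $K_\ell$ be the kernel when $\ell$ points remain, and let $\nu_\ell:=\operatorname{diag}(K_\ell)/\ell$ be the law of the next point. By the chain rule,
$$\mathbb E\log\Lambda=\sum_{\ell=1}^N\mathbb E\,\mathrm{KL}(\nu_\ell\,\|\,\nu_N).$$

If the next point is $z$, then $\nu_{\ell-1}(x)/\nu_\ell(x)=\ell(1-\rho_{xz})/(\ell-1)$, with $\rho$ computed from $K_\ell$. Eq. (2.1) gives $\mathbb E[\nu_{\ell-1}\mid K_\ell]=\nu_\ell$ and
$$\mathbb E\big[\chi^2(\nu_{\ell-1}\,\|\,\nu_\ell)\mid K_\ell\big]=\frac{\Phi(K_\ell)-1}{(\ell-1)^2}.$$
By the martingale property, $\mathbb E\,\mathrm{KL}(\nu_j\|\nu_N)=\sum_{\ell>j}\mathbb E\,\mathrm{KL}(\nu_{\ell-1}\|\nu_\ell)$. Using $\mathrm{KL}\le\chi^2$ and $\Phi(K_\ell)\le\ell$,
$$\mathbb E\log\Lambda\le\sum_{\ell=2}^N\frac{\mathbb E\Phi(K_\ell)-1}{\ell-1}\le\sum_{\ell=2}^N\frac{\mathbb E\Phi(K_\ell)}\ell.$$

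Put $\eta:=\varepsilon^2/8$. Each term with $\ell\le\eta N$ is at most $1$. Lemma 3 gives $\mathbb E\Phi(K_\ell)\le(N/\ell)^{111}\varphi N$, so each other term is at most $\eta^{-112}\varphi=\eta$. Thus $\mathbb E\log\Lambda\le2\eta N$.

We now regularise. Choose unit vectors $u_x\in\mathbb C^N$ with Gram matrix $k$, and set
$$f(S):=\log\det\Big(\eta^2I+\sum_{x\in S}u_xu_x^*\Big).$$
Adding a point changes $f$ by at most $\log(1+\eta^{-2})\le2/\varepsilon$. For $|S|=N$ we have $e^{f(S)}=\det(\eta^2I+k_S)\ge\det k_S$. Since $\sum_{|A|=N-j}\det K_A=\binom Nj$,
$$\mathbb E\frac{e^{f(\mathcal S)}}{\det k_{\mathcal S}}\le\sum_{|S|=N}\sum_{J\subseteq S}\eta^{2|J|}\Big(\prod_{x\in J}\pi_x\Big)\det K_{S\setminus J}\le\sum_j\eta^{2j}\frac{N^j}{j!}\binom Nj\le e^{2\eta N}.$$

So $\log(N^N/N!)+f(\mathcal S)$ dominates $\log\Lambda$, and by Jensen's inequality its mean is at most $4\eta N=\varepsilon^2N/2$. Apply (D3) with $a=\varepsilon^2N/2$. □

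**Lemma 5** (Pairs of small locality). *If $N\ge1$ and $\Phi(P)+\Phi(Q)\le\varphi N/4$, then $W_t(P,Q)\le e^{3\varepsilon tN}$ for all $t\le t_0$.*

*Proof.* The diagonal of $R$ is $(p_x+q_x)/2$. From $|a+d|^4+|a-d|^4\le8(|a|^4+|d|^4)$ we get
$$\Phi(R)\le4\big(\Phi(P)+\Phi(Q)\big)\le\varphi N.$$
In particular $N\ge1/\varphi$.

Under i.i.d. draws from $\operatorname{diag}(R)/N$, the labels are fair and independent of $\mathbf x$. Let $Z:=\sum_ih_i(\mathbf x)s_i$. Lemma 4 and Hoeffding's inequality yield
$$\mathbb P[Z>2\varepsilon N]\le e^{-\varepsilon^6N/128}+e^{\varepsilon^2N}e^{-2\varepsilon^2N}\le2e^{-\varepsilon^6N/128}\le\varepsilon e^{-tN}.$$
The last step uses $t\le\varepsilon^6/256$ and $\varepsilon^6/(256\varphi)\ge\log(2/\varepsilon)$. As $Z\le N$,
$$\mathbb Ee^{tZ}\le e^{2\varepsilon tN}\big(1+\varepsilon e^{-tN}(e^{tN}-1)\big)\le e^{2\varepsilon tN}(1+\varepsilon tN)\le e^{3\varepsilon tN}.$$
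Finally, $\prod_i(1+th_is_i)\le e^{tZ}$. □

## 4.3 Proof of proposition 1

We argue by induction on $N+|\mathcal X|$. If $N=0$, both sides equal $1$. Let $N\ge1$, and call $t\in[t_1,t_0]$ *bad* if $W_t>F_t$. Write $b=b(t)\in[\varepsilon,2/\varepsilon]$.

**Step 1: at a bad $t$, all sites are balanced.** Fix $z$, and assume by symmetry that $q_z\le p_z$. For $|h|\le1$ we have $h\sigma\preceq\operatorname{diag}(\varepsilon,1/\varepsilon)$, so
$$0\preceq I+th\sigma\preceq\operatorname{diag}(e^{t\varepsilon},e^{t/\varepsilon}).$$
Tensor products of positive matrices are monotone in each factor. We may therefore make this replacement in eq. (4.1) at every index with $x_i=z$. The quadratic form then splits according to the colours at those indices. With $\xi:=\mathbb 1\{z\in\mathcal A\}$ and $\zeta:=\mathbb 1\{z\in\mathcal B\}$, case 2 of lemma 2 and the induction hypothesis give
$$W_t\le\mathbb E\big[e^{t\varepsilon\xi+t\zeta/\varepsilon}F_t(P',Q')\big].\tag{4.2}$$

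The new pair has rank $N-\xi-\zeta$. Since $\operatorname{Cov}(\mathbb 1\{x\in\mathcal A\},\xi)=-|P_{xz}|^2$ for $x\ne z$, the diagonal of $P'$ is
$$p'_x=p_x-\tau_x(\xi-p_z),\qquad\tau_x:=\frac{|P_{xz}|^2}{p_z(1-p_z)},\qquad\sum_{x\ne z}\tau_x=1.$$
If $p_z\in\{0,1\}$, take $\tau=0$ instead. The same holds for $Q'$.

The function $v$ is concave and has a supergradient in $[0,1]^2$ at every point. Hence there are deterministic $\alpha,\beta\in[0,1]$ such that
$$V(P',Q')\le V-v(p_z,q_z)-\alpha(\xi-p_z)-\beta(\zeta-q_z).$$
Substituting in eq. (4.2),
$$\frac{W_t}{F_t}\le\exp\Big(t\big[-b\,v(p_z,q_z)-2\varepsilon p_z+(\tfrac1\varepsilon-3\varepsilon)q_z\big]\Big)\;\mathbb Ee^{u(\xi-p_z)+u'(\zeta-q_z)}$$
for some $|u|,|u'|\le3t/\varepsilon\le1$.

The variables $\xi,\zeta$ are independent, and $\mathbb Ee^{u(\xi-p_z)}\le e^{u^2p_z}$. Since $t\le\varepsilon^3/9$, the last expectation is at most $e^{t\varepsilon(p_z+q_z)}$. Thus, if $t$ is bad, every site satisfies
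$$\frac{\min(p_z,q_z)}\varepsilon>\varepsilon(p_z+q_z)+b\,v(p_z,q_z).\tag{4.3}$$

This has two consequences. First, $t_0$ is not bad, because $b(t_0)=2/\varepsilon$ and $v(p,q)\ge\min(p,q)/2$. Second, if some $t$ is bad, then $p_z,q_z>0$ and
$$\frac{p_zq_z}{(p_z+q_z)^2}\ge\frac{\varepsilon^2}2\quad\text{for all }z.\tag{4.4}$$

**Step 2: revealing a point lowers the overlap.** Suppose $t$ is bad. By lemma 5, $\Phi(P)+\Phi(Q)>\varphi N/4$.

Now let $(P',Q')$ equal $(P^z,Q)$ with probability $p_z/N$, and $(P,Q^z)$ with probability $q_z/N$. Write $V'$ for its overlap. From $v(p,q)=q-q^2/(p+q)$ we get, for $\rho\in[0,1]$,
$$v(p,q)-v\big(p(1-\rho),q\big)\ge\frac{pq^2}{(p+q)^2}\,\rho+\frac{p^2q^2}{(p+q)^3}\,\rho^2.$$

Apply this at each $x$ with $\rho=\rho^P_{xz}$, and sum over $z$ with weights $p_z$. Do the same for $Q$. By eq. (2.1), the linear terms add up to exactly $V$. By eq. (4.4), the coefficient of $\rho^2$ is at least $\varepsilon^4(p_x+q_x)/4$. Therefore
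$$N\,\mathbb E[V-V']\ge V+\frac{\varepsilon^4}4\big(\Phi(P)+\Phi(Q)\big)\ge V+\kappa N.\tag{4.5}$$

Also $0\le V-V'\le1$. Indeed, $v$ is nondecreasing and $1$-Lipschitz in each variable, and one diagonal decreases by total mass $1$.

**Step 3: a differential inequality.** The maximum defining $W_t$ is attained at a map $h$ with values in $\{\pm1\}^N$. So $W_t$ is a maximum of finitely many polynomials in $t$. Outside a finite set, it is differentiable, with the derivative of a maximising polynomial.

Let $t$ be a bad point of this kind. For an optimal $h$, put $g_i:=1+th_is_i$. Then
$$t\frac d{dt}\prod_jg_j=\sum_i\Big(\prod_jg_j-\prod_{j\ne i}g_j\Big).$$
In the form (4.1), $\mathbb E\prod_{j\ne i}g_j$ has the identity as its $i$-th factor. It therefore splits according to $(x_i,c_i)$. By case 1 of lemma 2 and the induction hypothesis, it is at most
$$\mathbb EF_t(P',Q')=F_t\,\mathbb Ee^{-tY}\le W_t\,\mathbb Ee^{-tY},\qquad Y:=3\varepsilon+b(V-V')\in[0,4b].$$

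Using $1-e^{-y}\ge y-y^2/2$, eq. (4.5) and $8tb\le\kappa/2$, we obtain
$$\frac d{dt}\log W_t\ge\frac Nt\,\mathbb E[1-e^{-tY}]\ge3\varepsilon N+bV+b\kappa N-8tb^2N\ge3\varepsilon N+bV+\frac{b\kappa N}2.$$
On the other hand, $tb'(t)=2\kappa b$ and $V\le N/4$, so
$$\frac d{dt}\log F_t=3\varepsilon N+bV+2\kappa bV\le3\varepsilon N+bV+\frac{b\kappa N}2.$$

The continuous function $\log(W_t/F_t)$ is thus nondecreasing on every interval where it is positive. If it were positive somewhere, it would stay positive up to $t_0$, contradicting step 1. □

## 4.4 End of the proof

Take $t=t_1$ in proposition 1. Since $b(t_1)=\varepsilon$, we have $W_{t_1}\le\exp(\frac{13}4\varepsilon t_1N)$. Moreover, $e^y\le(1+y)e^{y^2}$ for $|y|\le\frac12$, and $t_1\le\varepsilon/4$. Hence, for every pair and every $h$,
$$\mathbb E\exp\Big(t_1\sum_ih_i(\mathbf x)s_i\Big)\le e^{4\varepsilon t_1N}.$$

Given a rule of size one, take $h_i(\mathbf x)=h_{\mathcal U}(x_i)$ and average over the random pair of lemma 1:
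$$\mathbb Ee^{t_1D(h_{\mathcal U})}\le\exp\big(2m(e^{4\varepsilon t_1}-1)\big)\le e^{10\varepsilon t_1m}.$$
Markov's inequality gives $\mathbb P[D(h_{\mathcal U})>11\varepsilon m]\le e^{-\varepsilon t_1m}$.

A rule of size $M$, together with the opposite functions, amounts to at most $2M$ rules of size one. Finally,
$$\log\frac1{\varepsilon t_1}=\log\frac1{\varepsilon t_0}+\frac1{2\kappa}\log\frac2{\varepsilon^2}=\mathcal O(\varepsilon^{-231}).$$
Replacing $\varepsilon$ by $\varepsilon/11$ proves theorem 1. □

# Chapter 5. Conclusion and perspectives

DPPs lack the swap symmetry of independent samples, but they keep its main consequence. A union bound over functions chosen from the pool is valid for every Hermitian kernel, with an exponentially small failure probability. For spin-symmetric free fermions, this says that measuring all charges and then flipping chosen spins cannot create a macroscopic magnetisation.

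Two limits should be stated. First, our $c(\varepsilon)$ is extremely small, so theorem 1 is mainly qualitative. For projective kernels, the largest possible value of $(\mathbb ED^2)^{1/2}$ lies between orders $\sqrt{m\log m}$ and $m/(\log m)^{1/231}$. We suspect that the lower order is the true one, but have no proof.

Second, our bounds do not involve the variance of the DPP. They do not by themselves yield smaller coresets, nor the inequality conjectured in the report. Theorem 3 shows that a proof of that inequality for DPPs would have to use more about the cover than its being a function of the pool.

# Bibliography

Bardenet R., Ghosh S., Simon-Onfroy H., and Tran H.-S. (2024). *Small coresets via negative dependence: DPPs, linear statistics, and concentration*. arXiv:2411.00611.

Breuer J. and Duits M. (2013). *The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles*. arXiv:1301.2061.

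Chakraborty D., Mukherjee S., Revankar G. V., and Tran H.-S. (2026). *Beyond worst-case coreset bounds for k-clustering via determinantal sampling*. arXiv:2609.06394.

Claeys T. and Krasovsky I. (2015). "Toeplitz determinants with merging singularities". In: *Duke Mathematical Journal* 164.

Fahs B. (2019). *Uniform asymptotics of Toeplitz determinants with Fisher–Hartwig singularities*. arXiv:1909.07362.

Haussler D. (1992). "Decision theoretic generalizations of the PAC model for neural net and other learning applications". In: *Information and Computation* 100.

Hough J. B., Krishnapur M., Peres Y., and Virág B. (2006). "Determinantal processes and independence". In: *Probability Surveys* 3.

Kruis H. V., McCulloch I. P., Nussinov Z., and Zaanen J. (2004). "Geometry and the hidden order of Luttinger liquids: the universality of squeezed space". In: *Physical Review B* 70.

Lu T.-C., Zhang Z., Vijay S., and Hsieh T. H. (2023). *Mixed-state long-range order and criticality from measurement and feedback*. arXiv:2303.15507.

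Mészáros A. and Peled Y. (2026). *Product approximations for uniform spanning trees and determinantal processes*. arXiv:2610.11554.

Pemantle R. and Peres Y. (2011). *Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures*. arXiv:1108.0687.

Qiu Y. (2017). *A rigidity property of superpositions involving determinantal processes*. arXiv:1707.06054.

Simon-Onfroy H. *Improving sample complexity of coresets with determinantal point processes*. Master MVA internship report, supervised by R. Bardenet and S. Ghosh.

Tran H.-S., Gupta P., Bardenet R., and Ghosh S. (2026). *State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives*. arXiv:2605.13127.
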